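# The Limits of Exact Allocation under Budget and Coverage Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Cerulli (2026) casts treatment allocation under a budget and a minimum coverage requirement as a knapsack problem, whose linear relaxation can be rounded at an $O(1)$ loss in total welfare. We ask how far this loss can be reduced in polynomial time. Gains and costs are functions of the same covariates and may determine each other, a case outside the existing average-case theory of the knapsack problem. We show that in smooth designs the loss can be reduced to zero, in expected polynomial time, if a margin condition holds at all prices. With one covariate and margin exponent $1/k$, the efficient frontier has $O(n^{k+3})$ points in expectation, and it can have $n^{k-1-o(1)}$. We then construct a smooth design in which both constraints bind and the margin condition holds at the optimal prices, but reaching a loss of $\exp(-n^\gamma)$, for any $\gamma>0$, is as hard as worst-case lattice approximation.

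## 1. Introduction

Public programs seldom have the funds to serve everyone who is eligible, and many must also reach a prescribed share of the population. When beneficiaries differ in gain and in cost, choosing among them is a knapsack problem with a cardinality constraint.

For a concrete case, take a health authority that assigns home care using a single frailty score. The score predicts both the benefit of care and its cost. Plotted in the cost–gain plane, the applicants therefore lie on a curve.

Cerulli (2026) studies this allocation problem. He characterizes the population optimum by two shadow prices and bounds the integrality gap by twice the largest absolute gain. Because the exact problem is NP-hard, he proposes greedy rules in its place.

NP-hardness, however, concerns adversarial data, whereas the units here are a random sample. The exact optimum might still be within reach. The known results on random knapsacks do not settle this, because they need a unit's gain to remain random once its cost is known, or the reverse. That fails for the health authority, and it fails in the second Monte Carlo design of Cerulli (2026).

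This paper shows that the answer depends on how closely the population can concentrate around a straight line. The *margin condition* of Cerulli (2026) limits concentration around one line, the optimal decision boundary. We call the same requirement for all lines the *uniform margin condition*.

There are three main results.

1. In smooth designs satisfying the uniform margin condition, the exact optimum is computable in expected polynomial time, for all budgets and coverage levels at once (Theorem 2). This includes every analytic design in which gain and cost satisfy no affine relation.
2. With one covariate and margin exponent $1/k$, the worst-case expected size of the efficient frontier is $n^{k+O(1)}$. The upper bound is $O(n^{k+3})$, and an example attains $n^{k-1}/\log^k n$ up to a constant (Theorems 3 and 4).
3. The margin condition at the optimal prices is not enough. We give a fixed smooth design satisfying it whose frontier has $2^{\Omega(\sqrt n)}$ points. Under a standard lattice assumption, no polynomial-time method attains total regret $\exp(-n^\gamma)$ on this design (Theorems 4 and 5). Regret $n^{-a}$ is attainable for every fixed $a$.

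Section 2 discusses earlier work, and Section 3 states the problem. Sections 4 and 5 prove the upper bounds. Sections 6 and 7 construct the examples and prove the lower bounds. Section 8 concludes, and the Appendix contains a numerical illustration.

## 2. Related Literature

The allocation problem belongs to the literature on statistical treatment rules (Manski, 2004; Kitagawa and Tetenov, 2018) and on targeting under a budget (Bhattacharya and Dupas, 2012). That literature is mainly concerned with estimation error. Like Cerulli (2026), we take the gains as given and study optimization error.

The closest work is on random knapsacks. Beier and Vöcking (2004) prove that the algorithm of Nemhauser and Ullmann (1969) takes expected polynomial time when, given the costs, the gains are independent with bounded densities. Beier, Röglin and Vöcking (2007) sharpen the bound on the frontier to $O(n^2)$, and Brunsch and Röglin (2015) treat several objectives. The integrality gap bounds of Lueker (1982) and of Borst, Dadush and Mikulincer (2023) also draw gains separately from costs. When the gain is a nonlinear function of the cost, the evidence has pointed toward difficulty. Pisinger (2005) proposes instances on a circular arc as hard benchmarks, and Karande (2009) proves NP-completeness when gains are powers of costs.

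A further strand concerns average-case hardness. Random subset sum, where gain equals cost, is a long-standing cryptographic problem (Impagliazzo and Naor, 1996). Vafa and Vaikuntanathan (2025) derive the hardness of random number partitioning from worst-case lattice problems.

Our results go beyond this work in three respects:

- The polynomial bounds allow gain and cost to determine each other.
- The degree of the polynomial is tied to the margin exponent, from above and from below.
- The hard design gives probability zero to every line, so it contains no exact subset-sum instance.

Several tools are borrowed. The telescoping step in Lemma 3 is due to Beier and Vöcking (2004). We apply it to blocks of units, which we find by a shattering argument. The smoothing effect of convolving measures on curved sets is classical (Stein, 1993). Lemma 5 is a weak form of the subset-sum estimates of Lueker (1982, 1998), and the treatment of carries in Theorem 5 follows Lyubashevsky, Palacio and Segev (2010).

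## 3. The constrained allocation problem

### 3.1 Sampling framework

Let $X_1,\dots,X_n$ be i.i.d. covariates. Unit $i$ has cost $w_i=c(X_i)>0$ and gain $v_i=\tau(X_i)$. Here $\tau$ is the conditional average treatment effect, or an estimate of it from independent data. We call the law of $(c(X),\tau(X))$ the *design*. It does not depend on $n$, and implied constants may depend on it.

For $S\subseteq[n]$, write $w(S)=\sum_{i\in S}w_i$ and $v(S)=\sum_{i\in S}v_i$. Given rational $C>0$ and $\rho\in(0,1)$, the problem is
$$
\mathrm{OPT}_n=\max\{v(S):\ w(S)\le W_n,\ |S|\ge K_n\},\qquad W_n=nC,\quad K_n=\lceil n\rho\rceil. \tag{1}
$$
The *regret* of a feasible $S$ is $\mathrm{OPT}_n-v(S)$. It is a total and is not divided by $n$.

With optimal population prices $(\lambda^*,\nu^*)$, the margin is $m^*=\tau-\lambda^*c+\nu^*$. The margin condition in Theorem 5 of Cerulli (2026) is
$$
\mathbb P(|m^*(X)|\le t)\le Lt\quad\text{for small }t. \tag{2}
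$$
We compare it with a condition that allows any exponent but applies to every line.

**Assumption 1 (Uniform margin condition).** There are $L,\alpha>0$ such that, for all real $\lambda,\nu,a$ and all $t>0$,
$$
\mathbb P(|\tau(X)-\lambda c(X)+\nu|\le t)\le Lt^\alpha,\qquad \mathbb P(|c(X)-a|\le t)\le Lt^\alpha .
$$

Running times refer to Turing machines that read the binary expansions of the $w_i$ and $v_i$ digit by digit.

### 3.2 The efficient frontier

**Definition 1 (Efficient frontier).** Let $\mathcal S$ be a family of subsets of $[n]$. A point $(w(S),v(S))$ with $S\in\mathcal S$ is *efficient* if no different point of this form has weakly lower cost and weakly higher gain. The number of efficient points is $N(\mathcal S)$. We write $N_n$ for the case $\mathcal S=\{S:|S|\ge K_n\}$.

The following procedure is the algorithm of Nemhauser and Ullmann (1969) with an added coverage index. The list $\mathcal P(j,l)$ is the frontier of the subsets of $[j]$ with at least $l$ elements. It is sorted by cost and stores one set for each point.

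**Algorithm 1 (Frontier recursion).**

1. *Initialization.* Set $\mathcal P(0,0)=\{(0,0)\}$ and $\mathcal P(0,l)=\varnothing$ for $l\ge1$.
2. *Recursion.* For $1\le j\le n$ and $0\le l\le n$, merge $\mathcal P(j-1,l)$ with $\mathcal P(j-1,\max\{l-1,0\})+(w_j,v_j)$. Delete the dominated points to obtain $\mathcal P(j,l)$.
3. *Output.* Return the last set in $\mathcal P(n,K_n)$ of cost at most $W_n$. If there is none, report infeasibility.

**Lemma 1 (Running time).** *Algorithm 1 solves (1) exactly. If $\mathbb EN(\mathcal S)\le\bar N$ for every fixed family $\mathcal S$, it uses $O(n^2\bar N)$ additions and comparisons in expectation. If the design is also bounded and satisfies Assumption 1, its expected running time is $\bar N\,n^{O(1)}$.*

*Proof.* An efficient set either omits unit $j$ or contains it, and in both cases the remainder is efficient in the corresponding smaller family. This gives correctness. Merging takes linear time, which gives the operation count.

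Each comparison asks for the sign of $w(S)-w(S')$ or $v(S)-v(S')$ with $S\ne S'$, or of $w(S)-W_n$ with $S\neq\varnothing$. There are at most $3^{n+1}$ such expressions. Conditioning on all units but one shows that each is within $2^{-b}$ of zero with probability at most $L2^{-\alpha b}$.

Resolve each comparison by doubling the precision until the sign is clear. The algorithm never makes more than $O(n^22^n)$ comparisons. Hence precisions above a large constant multiple of $n$ contribute $O(1)$ to the expected time. ∎

**Remark 1 (What rounding achieves).** If gains are bounded, round them down to multiples of $n^{-a-1}$. Every list then has $O(n^{a+2})$ points, and the regret is at most $n^{-a}$. This is the classical rounding of Ibarra and Kim (1975). Our question is whether one can do substantially better.

## 4. A polynomial bound on the frontier

### 4.1 Blocks of units

On a curve, the cost of one unit reveals its gain. The total cost of several units, however, need not reveal their total gain. We therefore treat a small block of units as a single item.

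Fix $\mathcal S$ and a nonempty block $I\subseteq[n]$. With $\max\varnothing=-\infty$, define the nondecreasing step functions
$$
A(z)=\max\{v(S):S\in\mathcal S,\ S\cap I=\varnothing,\ w(S)\le z\},
$$
$$
B(z)=\max\{v(S):S\in\mathcal S,\ S\supseteq I,\ w(S)\le z\}.
$$
The number of *crossings* of $I$ is
$$
D_I=\#\{z:\ A(z-)\le B(z-)<A(z)\}.
$$

A family *shatters* $T$ if every subset of $T$ is the intersection of $T$ with some member. We use Pajor's (1985) form of the Sauer–Shelah lemma: a family of $m$ distinct sets shatters at least $m$ sets.

**Lemma 2 (Crossings control the frontier).** *Let $\mathcal G$ be any collection of nonempty blocks, possibly depending on the data. Let $M$ be the number of subsets of $[n]$ that contain no block of $\mathcal G$. Then*
$$
N(\mathcal S)\le (M+1)\Big(1+\sum_{I\in\mathcal G}(2D_I+1)\Big).
$$

*Proof.* Choose one set for each efficient point, and list these sets by increasing cost. For a block $I$, form a word by writing 1 for each set containing $I$, writing 0 for each set disjoint from $I$, and skipping the others.

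*Step 1: The word changes letter at most $2D_I+1$ times.* Suppose a 1 at cost $u$ is followed by a 0 at cost $u'$. Efficiency gives $A(u)\le B(u)$. It also shows that $u'$ is a jump point of $A$ with $B(u'-)<A(u')$.

Let $z$ be the first jump point of $A$ in $(u,u']$ with $B(z-)<A(z)$. Let $z'$ be the preceding jump point in $(u,z)$, or $u$ if there is none. In either case
$$
A(z-)=A(z')\le B(z')\le B(z-),
$$
so $z$ is a crossing. Different changes from 1 to 0 have disjoint intervals $(u,u']$, so there are at most $D_I$ of them. Changes from 0 to 1 alternate with these.

*Step 2: Every long run forces a change.* Take $\lfloor N(\mathcal S)/(M+1)\rfloor$ disjoint runs of $M+1$ consecutive sets in the list. Each run shatters more than $M$ sets, and therefore shatters some $I\in\mathcal G$. The word of $I$ then changes letter inside that run. Thus the number of runs is at most $\sum_{I\in\mathcal G}(2D_I+1)$. ∎

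**Lemma 3 (Expected number of crossings).** *Let $G$ be an event determined by the units in $I$. Suppose that a measure $\kappa$ of total mass $\Phi<\infty$ satisfies*
$$
\mathbb P\big(G,\ w(I)\in E,\ v(I)\in E'\big)\le\kappa(E)\,|E'| \tag{3}
$$
*for all Borel sets $E,E'$, where $|E'|$ is Lebesgue measure. Then, for a fixed family $\mathcal S$,*
$$
\mathbb E\big[\mathbf 1_GD_I\mid (X_i)_{i\notin I}\big]\le 1+\Phi\sum_{i\notin I}|v_i| .
$$

*Proof.* Condition on the units outside $I$. This fixes $A$. It also gives $B(z-)=v(I)+b(z-w(I))$ for a fixed step function $b$.

The first jump of $A$ contributes at most one crossing. At any later jump $z$, and for each value of $w(I)$, a crossing confines $v(I)$ to an interval of length $A(z)-A(z-)$. By (3), the probability of $G$ together with a crossing at $z$ is at most $\Phi\,(A(z)-A(z-))$. These jumps sum to the difference between the gains of two subsets of $[n]\setminus I$, which is at most $\sum_{i\notin I}|v_i|$. ∎

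**Theorem 1 (Polynomial frontier).** *Suppose that $\mathbb E|\tau(X)|<\infty$ and that (3) holds for blocks of some size $r$, with $G$ the sure event. Then every fixed family $\mathcal S$ satisfies*
$$
\mathbb EN(\mathcal S)\le\Big(1+\sum_{j<r}\binom nj\Big)\Big(1+\binom nr\big(3+2n\Phi\,\mathbb E|\tau(X)|\big)\Big)=O(n^{2r}).
$$

*Proof.* Apply Lemma 2 to all blocks of size $r$, so that $M=\sum_{j<r}\binom nj$. Then take expectations using Lemma 3. ∎

The case $r=1$ recovers the known order $n^2$. Larger blocks cover designs supported on curves.

**Proposition 1 (The second simulation design of Cerulli, 2026).** *Let $X\sim\mathcal N(0,1)$, $c(X)=c_0+c_1|X|$ and $\tau(X)=\beta_1X+\beta_2X^2$, with $c_0>0$, $c_1\ge0$ and $\beta_2\ne0$. Then Theorem 1 applies with $r=3$ and $\Phi=2/|\beta_2|$. In particular $\mathbb EN_n=O(n^6)$.*

*Proof.* Condition on the signs of $X_1,X_2,X_3$, and put $y_i=|X_i|$. Take orthonormal coordinates $(u,z)\in\mathbb R\times\mathbb R^2$ with $u=(y_1+y_2+y_3)/\sqrt3\ge0$. Their density is at most $(2/\pi)^{3/2}e^{-u^2/2}$.

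The total cost depends only on $u$. For fixed $u$, the total gain is $\beta_2\|z-z_0\|^2$ plus a constant, for some $z_0$. It therefore lies in $E'$ on a set of area at most $\pi|E'|/|\beta_2|$. Integrating over $u$ gives
$$
\Phi=(2/\pi)^{3/2}\sqrt{\pi/2}\;\pi/|\beta_2|=2/|\beta_2|. \qquad∎
$$

### 4.2 Smooth designs

Call a design *smooth* if $X$ has a density between two positive constants on $[0,1]^p$, and $c,\tau$ are $C^\infty$ on a neighborhood of this cube. Finite unions of cubes are also allowed, with the same proof.

**Theorem 2 (Exact allocation under the uniform margin condition).** *For a smooth design, the following are equivalent.*

*(i) Assumption 1 holds for some $\alpha>0$.*

*(ii) No function $ac+b\tau+e$ with $(a,b)\ne(0,0)$ vanishes to infinite order at a point of the cube.*

*(iii) For some $r$, the pair $(w([r]),v([r]))$ has a bounded density.*

*Under these conditions, Algorithm 1 finds the exact optimum in expected polynomial time.*

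*Proof.* *Step 1: (i) implies (ii).* A function vanishing to infinite order is $O(h^l)$, for every $l$, on a set of probability at least a constant times $h^p$. For $l>p/\alpha$, this contradicts (i) as $h\to0$.

*Step 2: (ii) implies (iii).* For a unit vector $\omega\in\mathbb R^2$, let $\varphi_\omega=\omega_1c+\omega_2\tau$. By compactness there is $k$ such that, for every $\omega$ and every $x$ in some neighborhood of the cube, a derivative of $\varphi_\omega$ of order between 1 and $k$ is nonzero at $x$. Choose a smooth $\chi\ge0$, compactly supported in that neighborhood, that dominates the density of $X$.

We use the following estimate (Stein, 1993, Chapter VIII, Proposition 5). Suppose a smooth $\chi_0$ is supported in the unit ball, and a fixed partial derivative of a real smooth $\varphi$, of order $l\ge1$, has absolute value at least 1 on its support. Then $|\int e^{is\varphi}\chi_0|=O(s^{-1/l})$, with a constant depending only on $l$, $\chi_0$ and a bound on $\|\varphi\|_{C^{l+1}}$.

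A finite partition of unity in $x$ and a finite cover of the unit circle now give
$$
\Big|\int e^{i(\xi_1c(x)+\xi_2\tau(x))}\chi(x)\,dx\Big|=O\big((1+\|\xi\|)^{-1/k}\big).
$$
This is the Fourier transform of the image of $\chi\,dx$ under $(c,\tau)$. Its power $r=2k+1$ is integrable on $\mathbb R^2$, so the $r$-fold convolution of that image has a bounded density. This convolution dominates the law of $(w([r]),v([r]))$.

*Step 3: (iii) implies (i).* We have
$$
\mathbb P(|\tau-\lambda c+\nu|\le t)^r\le\mathbb P\big(|v([r])-\lambda w([r])+r\nu|\le rt\big)=O(t),
$$
uniformly in $\lambda,\nu$, because the density and its support are bounded. The same argument applies to $|c-a|$. Hence (i) holds with $\alpha=1/r$.

*Step 4: Running time.* A bounded density with bounded support satisfies (3). Apply Theorem 1 and Lemma 1. ∎

**Corollary 1 (Analytic designs).** *Consider a smooth design on one cube, with $c$ and $\tau$ real analytic on a connected neighborhood of it. If $1,c,\tau$ are linearly independent, then (1) is solvable exactly in expected polynomial time.*

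*Proof.* An analytic function that vanishes to infinite order vanishes identically, so (ii) holds. ∎

## 5. The margin exponent and the degree of the polynomial

With one covariate we can be more precise. We use blocks of two units at which the curve has different slopes.

**Theorem 3 (Upper bound for one covariate).** *Suppose $c(X)$ is supported on finitely many compact intervals, called pieces, with a density between two positive constants. Suppose $\tau=f(c)$, where on each piece $f$ is $C^1$ and $f'$ is monotone. If Assumption 1 holds with $\alpha=1/k$ for a real $k\ge2$, then uniformly over fixed families $\mathcal S$,*
$$
\mathbb EN(\mathcal S)=O(n^{k+3}).
$$

*Proof.* Let $\theta_i=f'(w_i)$.

*Step 1: Slopes are dispersed.* Let $\Theta$ be an interval of length $\ell$. The set $\{f'\in\Theta\}$ meets a given piece in an interval, of length $h$ say. On that interval $f$ is within $h\ell$ of an affine function. Assumption 1 and the lower bound on the density give $h=O((h\ell)^{1/k})$. Therefore
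$$
\mathbb P(\theta_i\in\Theta)=O(\ell^{1/(k-1)}). \tag{4}
$$

*Step 2: Choice of blocks.* Call two dyadic intervals of equal length *separated* if they are neither equal nor adjacent. Let $\delta$ be the power of two in $(n^{1-k}/2,\,n^{1-k}]$. Let $\mathcal G$ consist of the pairs whose slopes lie in separated intervals of length $\delta$.

If a set contains no such pair, all its slopes are within $2\delta$ of the slope of its first element. By (4), for some constant $C_1$,
$$
\mathbb EM\le1+\sum_{s\ge1}\binom ns(C_1/n)^{s-1}=O(n).
$$

*Step 3: Condition (3) holds for $G=\{I\in\mathcal G\}$ with $\Phi=O(1/\delta)$.* On $G$, let $\ell\ge\delta$ be the largest dyadic length at which the two slopes lie in separated intervals $\Theta,\Theta'$. It exists because the slopes are bounded. The parents of $\Theta,\Theta'$ are equal or adjacent, so each $\Theta$ has $O(1)$ possible partners.

Fix $\Theta,\Theta'$ and the pieces containing the two costs. The costs then range over intervals $J,J'$. On $J\times J'$, the map
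$$
(x,y)\mapsto(x+y,\ f(x)+f(y))
$$
has Jacobian $f'(y)-f'(x)$, which has constant sign and absolute value at least $\ell$. The map is injective, since its second coordinate is strictly monotone on each segment where $x+y$ is constant.

This case therefore contributes density $O(1/\ell)$ to the law of $(w(I),v(I))$, and only where $w(I)\in J+J'$. Its contribution to $\Phi$ is $O((|J|+|J'|)/\ell)$. For fixed $\ell$, the intervals $J$ partition the pieces and each occurs $O(1)$ times, so the contributions sum to $O(1/\ell)$. Summing over dyadic $\ell\ge\delta$ gives $\Phi=O(n^{k-1})$.

*Step 4: Conclusion.* For a pair $I$, let $M_I$ count the subsets of $[n]\setminus I$ containing no block of $\mathcal G$. Then $M_I\le M\le4M_I$, and $M_I$ depends only on the units outside $I$. Lemmas 2 and 3 give
$$
\mathbb EN(\mathcal S)\le\mathbb E(M+1)+\sum_{|I|=2}\mathbb E(4M_I+1)\,\big(3+2n\Phi\max|f|\big)=O(n^2\cdot n\cdot n^{k}). \qquad∎
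$$

## 6. Lower bounds on the frontier

### 6.1 A family of designs

Let $\psi:[-1,1]\to[-1,1]$ be odd and nondecreasing. Each unit belongs to one of two groups with equal probability and has an independent score $x$, uniform on $[-1,1]$.

| Group | Cost $c$ | Gain $\tau$ | Net gain $g=\tau-c$ |
|---|---|---|---|
| Low | $2+x$ | $-x-x^2/4$ | $-2-2x-x^2/4$ |
| High | $5+x$ | $6+x-\psi(x)$ | $1-\psi(x)$ |

Equivalently, there is one covariate $X=c$, uniform on $[1,3]\cup[4,6]$. We set $\rho=1/2$ and $C=3/2$, and use two choices of $\psi$:
$$
\psi_k(x)=\operatorname{sgn}(x)|x|^k\quad(k\ge2),\qquad \psi_\infty(x)=\operatorname{sgn}(x)\,e^{-1/x^2}.
$$
The design with $\psi_\infty$ is smooth.

**Proposition 2 (Properties of the designs).** *Each design is bounded and satisfies the Slater condition. Both constraints bind, the prices $(\lambda^*,\nu^*)=(2,4)$ are optimal, and (2) holds with $L=1$. With $\psi_k$, the hypotheses of Theorem 3 hold. With $\psi_\infty$, every line has probability zero.*

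*Proof.* Treating the low group and a small share of the high group gives coverage above $1/2$ and spending close to 1. This is the Slater condition.

At prices $(2,4)$, the margin is $-3x-x^2/4$ in the low group and $-x-\psi(x)$ in the high group. The threshold rule thus treats the units with $x\le0$. Its coverage is $1/2$ and its spending is $(1.5+4.5)/4=3/2$, so the rule and the prices are optimal. Since $|m^*|\ge|x|$, (2) holds.

For $\psi_k$, use the pieces $[1,3]$, $[4,5]$ and $[5,6]$. On each, $\tau-\lambda c+\nu$ is convex or concave, so its absolute value is at most $t$ on a union of at most two intervals. On such an interval, of length $h$, the second difference with step $h/2$ is at most $4t$ in absolute value. That absolute value equals $h^2/8$ in the low group. In the high group it is at least $h^k-2(h/2)^k\ge h^k/2$, since $|\psi_k''|$ is nondecreasing in $|x|$. Hence $h=O(t^{1/k})$ for $t\le1$. As $c$ has a bounded density, Assumption 1 holds with $\alpha=1/k$.

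For $\psi_\infty$, the gain is analytic and not affine in the interior of each piece. Every line therefore meets the curve in a countable set. ∎

All these designs share the same optimal policy, the same prices and the same bound (2). Their computational behavior will nonetheless differ widely.

Write $g(S)=v(S)-w(S)$. Whenever the sample has enough units in each group, let $Q_j$ consist of the $j$ cheapest high units and the $K_n-j$ cheapest low units.

**Lemma 4 (An upper envelope).** *If $Q_j$ and $Q_{j+1}$ are defined, then $1\le w(Q_{j+1})-w(Q_j)\le5$. Moreover, every $S$ with $|S|\ge K_n$ and $w(S)<w(Q_{j+1})$ satisfies*
$$
v(S)\le w(S)+g(Q_j).
$$

*Proof.* Passing from $Q_j$ to $Q_{j+1}$ replaces a cost in $[1,3]$ by one in $[4,6]$.

Among sets of size at least $K_n$ with at least $j+1$ high units, $Q_{j+1}$ is the cheapest. So $S$ has at most $j$ high units and at least $K_n-j$ low units. Net gain is nonnegative in the high group, negative in the low group, and nonincreasing in cost within each group. Hence $g(S)\le g(Q_j)$. ∎

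### 6.2 Size of the frontier

**Theorem 4 (Lower bounds).**

*(a) With $\psi_k$, we have $\mathbb EN_n=\Omega(n^{k-1}/\log^kn)$.*

*(b) With $\psi_\infty$, we have $N_n\ge2^{\sqrt n/6}$ with probability tending to one.*

*Proof.* Let $m\to\infty$ be an integer with $m\le\sqrt n/5$. Put $h=8m/n$, so that $2mh<1$.

*Step 1: Many allocations lie near the envelope.* Let $j$ be the number of high units with $x<0$. The intervals $(-h,0)$ and $(0,h)$ each contain $2m$ high scores in expectation. With probability tending to one, each contains at least $m$, and $Q_j,Q_{j+1}$ are defined.

Condition on each unit's group and on its position relative to $-h,0,h$, and assume this event. Pair the first $m$ high units in $(-h,0)$, by index, with the first $m$ in $(0,h)$. The cost differences $\Delta_1,\dots,\Delta_m\in(0,2h)$ are independent, with densities at most $1/h$.

For $U\subseteq[m]$, obtain $S_U$ from $Q_j$ by making the swaps in $U$. Then
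$$
w(S_U)=w(Q_j)+\sum_{l\in U}\Delta_l<w(Q_{j+1}),\qquad g(S_U)\ge g(Q_j)-\eta,\qquad \eta:=2m\psi(h).
$$

*Step 2: Each is close to an efficient point.* Assign to $U$ an efficient point $(w',v')$ with $w'\le w(S_U)$ and $v'\ge v(S_U)$. By Lemma 4,
$$
w'\ge v'-g(Q_j)\ge w(S_U)-\eta .
$$
So $U$ and $U'$ receive the same point only if $|w(S_U)-w(S_{U'})|\le\eta$. Let $Z$ be the fraction of ordered pairs $(U,U')$ satisfying this inequality. The Cauchy–Schwarz inequality gives $N_n\ge1/Z$.

*Step 3: Few pairs are that close.* For $U\ne U'$, the inequality has probability at most $2\eta/h$. Under the conditioning,
$$
\mathbb EZ\le2^{-m}+\tfrac n2\,\psi(8m/n).
$$
For (a), take $m=\lceil k\log_2n\rceil$. Then $\mathbb EZ=O(n^{1-k}\log^kn)$, and Jensen's inequality gives the claim. For (b), take $m=\lfloor\sqrt n/5\rfloor$. Then $\mathbb EZ\le2^{1-m}$ for large $n$, and Markov's inequality gives the claim. ∎

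Theorem 4 applies to every method that lists optimal welfare at all budgets. It leaves open whether some other method could solve (1) at the single budget $W_n$. We address this next.

## 7. Hardness at a single budget

Throughout this section $\psi=\psi_\infty$ and $m=\lfloor n^{1/100}\rfloor$. We show that a nearly optimal allocation must spend the budget almost exactly, and that doing so solves a lattice problem.

### 7.1 Small regret forces small slack

**Lemma 5 (Subset sums).** *Let $Y_1,\dots,Y_{2m^5}$ be independent and uniform on $[-1/2,1/2]$. With probability $1-e^{-\Omega(m^2)}$, for every $|z|\le1/4$ some $m$ of them have a sum in $[z-2^{-m},z]$.*

*Proof.* Fix an interval $E\subseteq[-1/3,1/3]$ of length $\varepsilon=2^{-m-1}$. Let $Z$ count the $m$-subsets of the first $2m$ variables whose sum lies in $E$.

A sum of $m$ variables has a symmetric unimodal density on $[-m/2,m/2]$. It exceeds $1/3$ with probability at least $\frac16\cdot\frac12$. Its density on $[-1/3,1/3]$ is therefore at least $1/(6m)$, and for large $m$,
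$$
\mathbb EZ\ge\binom{2m}m\frac{\varepsilon}{6m}\ge1 .
$$
Two distinct $m$-subsets each contain a variable missing from the other, so their sums have joint density at most 1. Hence
$$
\mathbb EZ^2\le\mathbb EZ+\binom{2m}m^2\varepsilon^2\le37m^2(\mathbb EZ)^2,
$$
and $\mathbb P(Z>0)\ge1/(37m^2)$.

There are $m^4$ disjoint groups of $2m$ variables, so $E$ is missed with probability at most $e^{-m^2/37}$. A union bound over a grid of $O(2^m)$ such intervals completes the proof. ∎

**Lemma 6 (Slack is bounded by regret).** *With probability tending to one, (1) is feasible and every feasible $S$ satisfies*
$$
0\le W_n-w(S)\le\mathrm{OPT}_n-v(S)+2^{1-m}.
$$

*Proof.* The statements in Steps 1 and 2 hold with probability tending to one.

*Step 1: The benchmark allocation.* Let $j_0$ be the number of high units with $x<0$. By the central limit theorem, $j_0=n/4+O_P(\sqrt n)$ and $w(Q_{j_0})=W_n+O_P(\sqrt n)$. The increments in Lemma 4 are at least 1, so there is $j$ with
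$$
|j-n/4|\le n^{0.6},\qquad w(Q_j)\le W_n<w(Q_{j+1}).
$$
For every index $i$ with $|i-n/4|\le n^{0.6}$, the $(i+1)$-th smallest high cost $y_i$ is within $n^{-1/3}$ of 5.

Put $s=W_n-w(Q_j)<5$. We claim that $s\ge n^{-0.7}$. Fix $i$ in the above range, and condition on the groups, the low costs and $y_i$. The $i$ cheapest high costs are then an i.i.d. uniform sample from $[4,y_i]$. If $y_i\ge4.5$, the conditional density of $w(Q_i)$ is at most 2. A union bound over $i$ gives $\mathbb P(s<n^{-0.7})\le O(n^{-0.1})+o(1)$.

*Step 2: Cells.* Divide $[4,6]$ into cells of length $h=2/\lceil n^{0.9}\rceil$. By Chernoff's bound and a union bound over a finer grid, every open subinterval of length $h/4$ contains at least $2m^5$ costs. In particular, any $m+1$ consecutive high costs span at most $h/4$.

Given cell membership, the costs in a cell are independent and uniform on it. Lemma 5 and a union bound over cells yield the following property.

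> (P) If a cell has midpoint $a$ and $|t-ma|\le h/4$, then some $m$ units in that cell have total cost in $[t-2^{-m},t]$.

*Step 3: An exchange that fills the budget.* Let $J$ be the cell immediately to the right of the one containing $y_j$, and let $a$ be its midpoint. No unit of $J$ belongs to $Q_j$.

Order the high units of $Q_j$ by cost, and slide a window of $m$ consecutive units along them. Let $R$ be the total cost of the window.

- At the expensive end, $R\ge m(a-2h)$. Since $2mh=O(n^{-0.89})<s$, we have $R+s>ma$.
- At the cheap end, $R+s\le m(4+h)+5<ma$.
- Each shift changes $R$ by at most $h/4$.

Some window therefore has $|R+s-ma|\le h/4$. By (P), we can replace it with $m$ units of $J$ whose total cost is in $[R+s-2^{-m},R+s]$. The resulting set $T$ has $K_n$ elements and satisfies $W_n-2^{-m}\le w(T)\le W_n$.

*Step 4: The exchange loses almost no net gain.* The mean cost of the chosen window is within $6/m$ of $a$. Hence all $2m$ exchanged units have $|x|\le7/m$. For large $n$,
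$$
g(T)\ge g(Q_j)-2m\,e^{-m^2/49}\ge g(Q_j)-2^{-m}.
$$
It follows that $\mathrm{OPT}_n\ge W_n+g(Q_j)-2^{1-m}$. By Lemma 4, every feasible $S$ has $v(S)\le w(S)+g(Q_j)$. Subtracting gives the result. ∎

### 7.2 Reduction from lattice problems

The *shortest independent vectors problem* (SIVP) asks for $d$ linearly independent vectors in a $d$-dimensional lattice, the longest being as short as possible. A standard assumption in lattice cryptography is that no randomized polynomial-time algorithm approximates SIVP on all lattices within any factor polynomial in $d$.

In the *short integer solution problem* (SIS), one receives a uniformly random $\mathbf A\in\mathbb Z_q^{d\times n'}$. The task is to find a nonzero $z\in\mathbb Z^{n'}$ with $\mathbf Az\equiv0\pmod q$ and $\|z\|_2\le\beta$.

We use a theorem of Gentry, Peikert and Vaikuntanathan (2008), which builds on Ajtai (1996) and Micciancio and Regev (2007). Let $n'$ and $\beta$ be polynomially bounded in $d$, and let $q\ge\beta\cdot\omega(\sqrt{d\log d})$ be a polynomially bounded prime. Then a polynomial-time algorithm that solves SIS with non-negligible probability yields a randomized polynomial-time algorithm that approximates SIVP within $\beta\cdot\tilde O(\sqrt d)$ on every lattice.

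**Theorem 5 (Hardness under the margin condition).** *Consider the design with $\psi_\infty$, $C=3/2$ and $\rho=1/2$, and fix $\gamma,p_0>0$. Suppose that, for all large $n$, a randomized polynomial-time algorithm returns with probability at least $p_0$ a feasible allocation of regret at most $\exp(-n^\gamma)$. Then SIVP can be approximated within $d^{O(1)}$ on every lattice in randomized polynomial time.*

*Proof.* *Step 1: Parameters.* Fix an integer $a\ge2\max\{1/\gamma,100\}$. Let $n=2d^a$, $n'=n+d$ and $\beta=n^2$, and choose a prime $q\in[n^3,2n^3]$. These parameters meet the conditions of the cited theorem, and $W_n=3n/2$ is an integer. Since $n^\gamma\ge d^2$, $m\ge d^2$ and $q^d=e^{O(d\log d)}$, for large $d$ we have
$$
\exp(-n^\gamma)+2^{1-m}\le q^{-d}. \tag{5}
$$

*Step 2: From a matrix to a sample.* The last $d$ columns of $\mathbf A$ form an invertible matrix with probability at least $1-1/(q-1)$. Multiplying by its inverse preserves the solutions and produces $[\mathbf H\mid\mathbf I_d]$. The entries of $\mathbf H$ are independent and uniform on $\{0,\dots,q-1\}$.

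Draw $b_i$ uniformly from $\{1,2,4,5\}$ and $U_i$ uniformly from $[0,1)$, all independently. Set
$$
w_i=b_i+\sum_{l=1}^dH_{li}q^{-l}+q^{-d}U_i,
$$
and let $v_i$ be the gain that the design assigns to cost $w_i$. This is exactly an i.i.d. sample from the design.

The algorithm reads at most $b=n^{O(1)}$ digits of each number. Both $w_i$ and $v_i$ have bounded densities, the latter because $0\le\psi_\infty'<0.83$ keeps the slope of the gain away from zero. Computing the numbers to within $2^{-b-n}$ thus determines all the required digits, except with probability $O(n2^{-n})$. The simulation takes polynomial time.

*Step 3: From an allocation to a short solution.* By Lemma 6 and (5), with probability at least $p_0-o(1)$ the algorithm returns a nonempty $S$ with $0\le W_n-w(S)\le q^{-d}$.

Fix $l\le d$. We can write $q^lw_i$ as a multiple of $q$ plus $H_{li}+r_{li}$, where $0\le r_{li}<1$. Since $q^lW_n$ is also a multiple of $q$,
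$$
\sum_{i\in S}H_{li}+e_l\in q\mathbb Z,\qquad e_l:=\sum_{i\in S}r_{li}+q^l\big(W_n-w(S)\big)\in[0,n+1].
$$
In particular $e_l$ is an integer, namely the residue of $-\sum_{i\in S}H_{li}$ modulo $q$.

The vector $z=(\mathbf 1_S,e)$ is nonzero and satisfies $[\mathbf H\mid\mathbf I_d]z\equiv0\pmod q$. Also $\|z\|_2^2\le n+d(n+1)^2\le\beta^2$. We have solved SIS with probability bounded away from zero, and the cited theorem applies. ∎

**Remark 2 (Interpretation).** By Markov's inequality, Theorem 5 also applies to exact algorithms with polynomial expected running time. The difficulty arises at the single cost $c=5$. There the decision boundary, of slope 2, crosses the curve transversally, which is why (2) holds. The tangent line, of slope 1, has contact of infinite order. Leftover funds are spent by exchanging units along this tangent, and (2) places no restriction on the order of that contact.

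## 8. Conclusion

The $O(1)$ loss in Cerulli (2026) can be removed entirely in smooth designs that satisfy a margin condition at all prices, even when cost determines gain. A margin condition at the optimal prices does not suffice. Under that condition alone, every inverse-polynomial regret is attainable, but regret $\exp(-n^\gamma)$ would give polynomial approximations for worst-case lattice problems.

The polynomial bounds have high degree, so they establish tractability without displacing greedy rules in large applications. Two gaps remain. The worst-case degree for one covariate lies between $k-1$ and $k+3$, and we have not determined it. For the hard design, we have not settled the regrets between inverse-polynomial and $\exp(-n^\gamma)$.

## Appendix. A numerical illustration of the crossing argument

Take the six units used in the appendices of Cerulli (2026): $v=(20,18,14,13,8,7)$, $w=(10,9,4,4,2,2)$, $K_n=2$ and $W_n=12$. The efficient points within the budget are as follows.

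| Set | Cost | Gain | Letter for $I=\{6\}$ |
|---|---|---|---|
| $\{5,6\}$ | 4 | 15 | 1 |
| $\{3,5\}$ | 6 | 22 | 0 |
| $\{3,5,6\}$ | 8 | 29 | 1 |
| $\{3,4,5\}$ | 10 | 35 | 0 |
| $\{3,4,5,6\}$ | 12 | 42 | 1 |

Algorithm 1 returns the last row. The word for $I=\{6\}$ changes from 1 to 0 twice, and each change corresponds to a crossing, as in Lemma 2. At $z=6$, the inequalities $A(z-)\le B(z-)<A(z)$ read $-\infty\le15<22$. At $z=10$, they read $27\le29<35$.
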